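# How Many Halfspaces Does a Convex Set Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Intersections of halfspaces are the standard finite representation of convex concepts. We determine, up to a constant factor in the exponent, how many halfspaces are needed to approximate an arbitrary convex set in $\mathbb R^d$ with small error $\epsilon$. Under the standard Gaussian distribution the answer is $(1/\epsilon)^{\Theta(d)}$. For constant $\epsilon$, it was previously known only to lie between $2^{\Omega(\sqrt d)}$ and $2^{O(d\log d)}$. Under a worst-case log-concave distribution the answer is $(d/\epsilon)^{\Theta(d)}$. Thus the factor $d^{\Theta(d)}$ in classical polytope approximation can be removed for Gaussian data, but not for log-concave data in general.

## 1 Introduction

### 1.1 Background and Motivation

Convex sets have infinite VC dimension, yet they are learnable when the data distribution is well behaved. One way to see this is to approximate every convex set by a polytope with few facets, and then to learn within the class of such polytopes. Diakonikolas, Kane, and Stewart [DKS17] applied this idea to the superlevel sets of a log-concave density and obtained the first sample complexity bound for estimating such densities in every dimension. Their polytopes have $O(d/\epsilon)^{(d-1)/2}$ facets.

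For Gaussian data there is reason to hope for far smaller polytopes. Klivans, O'Donnell, and Servedio [KOS08] showed that, at constant accuracy, convex sets can be learned in time $2^{\tilde O(\sqrt d)}$ using polynomial threshold functions. De, Nadimpalli, and Servedio [DNS24] showed that $2^{\Theta(\sqrt d)}$ halfspaces are necessary and sufficient for the Euclidean ball, which is the usual hard case in polytope approximation. They also gave subexponential approximators for $\ell_p$ balls with $1\le p<2$. For general convex sets, however, their upper bound is $(d/\epsilon)^{O(d)}$.

### 1.2 Our Results and Comparison to Prior Work

These results leave the following question open:

> *How many halfspaces are needed to classify random points almost as an arbitrary convex set does?*

**Notation and Definitions.** We identify a distribution with its density, and write $\gamma$ for the standard Gaussian. The letters $C,c$ denote positive universal constants whose values may change between occurrences. We use $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms.

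**Definition 1.** For a convex set $K\subseteq\mathbb R^d$ and a density $\mu$, let $N(K,\mu,\epsilon)$ be the least $N$ such that some intersection $P$ of $N$ halfspaces has $\mu(K\triangle P)\le\epsilon$. Let $N_{\rm G}(d,\epsilon)$ be its supremum over $K$ when $\mu=\gamma$. Let $N_{\rm LC}(d,\epsilon)$ be its supremum over $K$ and all log-concave $\mu$.

**Theorem 2 (Main Result).** *There is a universal $\epsilon_0>0$ such that for all $d\ge2$ and $0<\epsilon\le\epsilon_0$,*
$$\Big(\frac1\epsilon\Big)^{cd}\le N_{\rm G}(d,\epsilon)\le\Big(\frac{C\ln^3(1/\epsilon)}{\epsilon}\Big)^{d/2},$$
$$\Big(\frac d\epsilon\Big)^{cd}\le N_{\rm LC}(d,\epsilon)\le\Big(\frac{C\sqrt d\,\ln^3(1/\epsilon)}{\epsilon}\Big)^{d/2}.$$
*Moreover, there is a convex body $K\subset\mathbb R^d$ such that every polytope $P$ with $\mathrm{vol}(K\triangle P)\le\epsilon\,\mathrm{vol}(K)$ has at least $(d/\epsilon)^{cd}$ facets.*

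For small constant $\epsilon$, all four bounds improve on the best ones we know of:

| Distribution | Earlier lower bound | Earlier upper bound | Theorem 2 |
|---|---|---|---|
| Gaussian | $2^{\Omega(\sqrt d)}$ [DNS24] | $2^{O(d\log d)}$ [DNS24] | $2^{\Theta(d)}$ |
| Log-concave | $2^{\Omega(d)}$ (the ball; cf. [LSW06]) | $d^{d/2}2^{O(d)}$ (via [NNR20]) | between $d^{cd}$ and $d^{d/4}2^{O(d)}$ |

Our gain is in the dependence on $d$. For fixed $d$ and $\epsilon\to0$, the classical exponent $(d-1)/2$ is slightly better than our $d/2$.

**Remark.** Theorem 2 determines, up to a polynomial, the hypothesis size for learning convex sets by polytopes. Intersections of $N$ halfspaces have VC dimension $O(dN\log N)$ [BEHW89]. Hence empirical risk minimization over them, with $N$ as in our upper bounds, agnostically learns convex sets to excess error $O(\epsilon)$. Conversely, a learner that lists the halfspaces of its hypothesis needs time $2^{\Omega(d)}$ under the Gaussian, even if it knows the target. The improper learner of [KOS08] needs only time $2^{\tilde O(\sqrt d)}$.

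### 1.3 Related Work

Naszódi, Nazarov, and Ryabogin [NNR20] approximate any convex body within a dilation factor $1+\delta$ using $2^{O(d)}\delta^{-(d-1)/2}$ vertices or, by polarity, facets. Approximation in volume calls for $\delta\approx\epsilon/d$, which is the origin of the factor $d^{d/2}$.

For the ball, this factor disappears when the polytope may cross the boundary. This was shown by Ludwig, Schütt, and Werner [LSW06] for vertices and by Kur [Kur20] for facets. The Gaussian constructions of [DNS24], which build on Nazarov's random polytope [Naz03], also use halfspaces that cut into the target. These constructions exploit the symmetry of the body, whereas ours applies to every convex set.

Gorodzha, Hoehner, and Kur [GHK26] recently recorded a gap between $2^{\Omega(d)}$ and $2^{O(d\log d)}$ for the worst-case number of vertices in unrestricted position. Theorem 2 resolves the corresponding question for facets. It does not address vertices.

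### 1.4 Technical Overview

The argument of [DKS17] has three steps. It shows that a log-concave density has most of its mass in a short range of levels. It replaces the convex sets that form the region under the graph by polytopes. Finally, it uses the size of these polytopes to bound the effective size of an infinite family. Our upper bound borrows the first step to discard low levels in the log-concave case, and has loose analogues of these steps for auxiliary log-concave densities, one for each supporting halfspace of $K$. For these, much coarser polytopes suffice.

Write the gauge of $K$ as a maximum of linear functions, and replace the maximum by a soft maximum at temperature $T$. The softmax weights split $\mu$ into log-concave components. A polytope approximation of accuracy $Td$ to the region above the graph shows that the effective number of components is $(C/Td)^{d/2}$. Softening introduces a bias, which we cancel by adjusting the intercepts as the temperature rises. What remains is governed by the spread of levels in each component, which is only $O(\sqrt d)$. So accuracy $Td$ in the polytope buys accuracy $T\sqrt d$ at most points. The accuracy we need is about $\epsilon/\sqrt d$ for the Gaussian and $\epsilon/d$ in general.

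For the lower bounds we pass in the opposite direction, from a polytope to a piecewise affine function. The target is a quadratic plus many cosine ridges in random directions. It is convex only because the Hessians of the ridges mostly cancel. Its curvature is therefore strongly correlated with a rapidly oscillating matrix field. The curvature of a piecewise affine function lies on flat convex walls, and the oscillation averages out on every wall that is not exponentially small. A good approximator must therefore have exponentially many walls.

### 1.5 Organization

Section 2 collects known tools. Section 3 proves Theorem 2, beginning with the upper bounds. Section 4 lists two open problems.

## 2 Preliminaries

**Convex bodies.** If a convex body $K\subset\mathbb R^d$ has centroid $0$, then $\mathrm{vol}(K\cap-K)\ge2^{-d}\mathrm{vol}(K)$ [MP00]. We write $\|x\|_K$ for its gauge and $K^\circ$ for its polar.

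**Theorem 3 ([NNR20]).** *If a convex body $B\subset\mathbb R^r$ has centroid $0$ and $0<\delta<1/2$, there is a polytope $P$ with at most $C^r\delta^{-(r-1)/2}$ vertices such that $(1-\delta)B\subseteq P\subseteq B$.*

**Theorem 4 ([Bal93]).** *Every convex set $S\subseteq\mathbb R^n$ satisfies $\int_{\partial S}\gamma\le4n^{1/4}$.*

**Log-concave densities.** We use the following sharp bound on the range of typical levels.

**Theorem 5 ([BM11]).** *If $X$ has a log-concave density $p$ on $\mathbb R^d$, then $\Pr[|\ln p(X)-\mathbb E\ln p(X)|\ge s\sqrt d]\le2e^{-cs}$ for all $s>0$. In particular, $\ln p(X)-\mathbb E\ln p(X)$ has $L^q$ norm at most $Cq\sqrt d$ for $q\ge1$.*

A real log-concave variable $Y$ with standard deviation $s$ has a unimodal density bounded by $1/s$ [LV07]. Integration by parts gives, for $k>0$,
$$|\mathbb E\cos(kY)|\le 2/(ks).\tag{1}$$

Call $U:\mathbb R^n\to\mathbb R$ *regular* if it is smooth and even, satisfies $\frac12I\preceq\nabla^2U\preceq\frac32I$, and equals $|x|^2/2$ plus a constant outside a bounded set. Let $\rho_U$ be the density proportional to $e^{-U}$. The Brascamp–Lieb inequality [BL76] gives
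$$\mathrm{Var}\,f\le2\,\mathbb E|\nabla f|^2\tag{2}$$
under $\rho_U$, and also under its normalized restriction to any convex subset of a hyperplane.

Since $U(0)\le U(x)\le U(0)+\frac34|x|^2$, we have $\rho_U\le1$. The identities $\mathbb E\langle x,\nabla U\rangle=n$, $\mathbb E(\partial_uU)^2=\mathbb E\partial_u^2U$, and $|u|^2\,\mathbb E\cos\langle u,x\rangle=\mathbb E[\sin\langle u,x\rangle\,\partial_uU]$ give
$$\mathbb E|x|^2\le2n,\qquad\mathbb E(\partial_uU)^2\le\tfrac32|u|^2,\qquad|\mathbb E\cos\langle u,x\rangle|\le2/|u|.\tag{3}$$
If $F$ is also regular, then $|\nabla F(x)|\le\frac32|x|$. Hence, under $\rho_U$,
$$\mathbb E|\nabla F|^2\le\tfrac92n,\qquad\mathrm{Var}\,F\le9n.\tag{4}$$

## 3 Proof of Theorem 2

### 3.1 Upper Bounds

Let $q=\ln(1/\epsilon)$. Both upper bounds follow from one statement.

**Proposition 6.** *Let $\mu$ be log-concave, let $K$ be a convex body with centroid $0$, and let $0<t\le d^{-1/2}$. There is an intersection $P$ of at most $q\,(Cq/(t\sqrt d))^{d/2}$ halfspaces such that*
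$$\mu\big((1-t)K\setminus P\big)+\mu\big(P\setminus(1+t)K\big)\le7\epsilon.$$

We first deduce the upper bounds. We may assume that $K$ is closed, that $\mu$ is upper semicontinuous, and that $\mu(K)>\epsilon$.

*Log-concave case.* As in [DKS17], we discard the low levels. Let $f=\mu\mathbf 1_K/\mu(K)$ attain its maximum $M_f$ at $x_*$. Log-concavity gives $\int\sqrt{M_ff}\le\int f((x+x_*)/2)\,dx=2^d$. Put $\Lambda=2(d+q)$. By Markov's inequality applied to $\sqrt{M_f/f}$, the convex body $K'=\{f\ge M_fe^{-\Lambda}\}$ satisfies $\mu(K\setminus K')\le2^de^{-\Lambda/2}\le\epsilon$.

Move the origin to the centroid of $K'$. For $x\in K'$ we have $\mu(0)\ge e^{-\Lambda}\mu(x)$, so log-concavity gives
$$\mu((1-t)x)\ge e^{-\Lambda t}\mu(x),\qquad\mu((1+t)x)\le e^{\Lambda t}\mu(x).$$
For $t=\epsilon/(d+q)$, integrating over $K'$ shows that the shell $(1+t)K'\setminus(1-t)K'$ has mass $O(\epsilon)$.

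*Gaussian case.* Let $K'=K\cap\{|x|^2\le4(d+q)\}$, which loses mass at most $\epsilon$, and let $x_0$ be its centroid. Dilating $\gamma$ about $x_0$ by $(1\pm t)^{-1}$ gives a Gaussian at relative entropy $O(t^2(d+|x_0|^2))$ from $\gamma$. By Pinsker's inequality, the corresponding shell has mass $O(\epsilon)$ for $t=\epsilon/\sqrt{d+q}$.

In both cases Proposition 6, applied to $K'$ with its centroid as origin, gives error $O(\epsilon)$. Using $d+q\le2dq$ and rescaling $\epsilon$ gives the stated bounds.

***Proof Overview:*** We prove Proposition 6 by softening a maximum (Lemma 7), bounding its effective number of pieces (Lemma 8), and sampling that many pieces. For affine functions $\ell_1,\dots,\ell_m$, a temperature $T>0$, and offsets $\beta\in\mathbb R^m$, define
$$H_{T,\beta}(x)=T\ln\sum_je^{(\ell_j(x)+\beta_j)/T},\qquad w_j(x)=e^{(\ell_j(x)+\beta_j-H_{T,\beta}(x))/T}.$$
The weights $w_j$ sum to one. Each is log-concave, because $H_{T,\beta}$ is convex.

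**Lemma 7.** *Let $\mu$ be log-concave and $F=\max_j\ell_j$. For every $T>0$ there is $\beta$ such that $\|H_{T,\beta}-F\|_{L^q(\mu)}\le CqT\sqrt d$.*

*Proof.* For a temperature $\tau$ and offsets $\beta$, draw $X\sim\mu$ and then an index $J$ with $\Pr[J=j\mid X]=w_j(X)$. Put $\pi_j=\Pr[J=j]$. Given $J=j$, the point $X$ has the log-concave density $p_j=w_j\mu/\pi_j$. Define
$$\Psi_j(\tau,\beta)=\mathbb E[\ln w_j(X)\mid J=j].$$
This function is continuous. Two applications of Jensen's inequality give
$$0\ge\Psi_j\ge\ln\pi_j\ge\mathbb E\ln w_j(X)\ge-\frac{\mathbb E(F-\ell_j)+2\|\beta\|_\infty}{\tau}-\ln m.$$
Let $T_0=T/(1+\ln m)$. Since $\Psi$ has linear growth in $\beta$, the equation $\beta'(\tau)=\Psi(\tau,\beta(\tau))$ with $\beta(T_0)=0$ has a solution on $[T_0,T]$. Along this solution,
$$\frac{d}{d\tau}H_{\tau,\beta(\tau)}(x)=\sum_jw_j(x)\big(\Psi_j-\ln w_j(x)\big)=\mathbb E[\Psi_J-\ln w_J(X)\mid X=x].$$
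Since $\ln w_j=\ln p_j-\ln\mu+\ln\pi_j$, we have
$$\ln w_J(X)-\Psi_J=\big(\ln p_J(X)-\mathbb E[\ln p_J(X)\mid J]\big)-\big(\ln\mu(X)-\mathbb E[\ln\mu(X)\mid J]\big).$$
Apply Theorem 5 to each $p_j$ and to $\mu$. Conditional expectation is a contraction in $L^q$, so the derivative has $L^q(\mu)$ norm at most $Cq\sqrt d$. Now integrate over $\tau$ and use $|H_{T_0,0}-F|\le T_0\ln m\le T$. ∎

**Lemma 8.** *Let $K$ be a convex body with centroid $0$. Suppose the slopes of the $\ell_j$ lie in $K^\circ$ and $Td<1/2$. Then, for every $\beta$,*
$$\sum_j\max_{x\in2K}w_j(x)\le\big(C/(Td)\big)^{d/2}.$$
*There is also an intersection $Q$ of $C^d$ halfspaces with $K\subseteq Q\subseteq2K$.*

*Proof.* Let $S=K\cap-K$. Choose a maximal set of points $x_s\in2K$ for which the sets $x_s+S/6$ are disjoint. A volume comparison shows that there are at most $26^d$ of them, and by maximality the sets $D_s=x_s+S/3$ cover $2K$.

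Choose $a_s\in K^\circ$ with $\langle a_s,x_s\rangle=\|x_s\|_K$, and let $Q=\bigcap_s\{\langle a_s,x\rangle\le1\}\supseteq K$. If $\|x\|_K=2$ and $x\in D_s$, then $\langle a_s,x\rangle\ge2-2/3>1$. Hence $Q\subseteq2K$.

Write $H=H_{T,\beta}$. Both $H$ and the $\ell_j$ are $1$-Lipschitz in $\|\cdot\|_S$. Consider the convex body
$$B_s=\{(x,z):x\in D_s,\ H(x)\le z\le H(x_s)+1\}\subset\mathbb R^{d+1}.$$
Apply Theorem 3 about its centroid with $\delta=Td$, and let $V_s$ be the resulting vertex set. The affine function $\ell_j(x)+\beta_j-z$ varies by at most $2$ on $B_s$. Its maximum on $V_s$ is therefore within $2\delta$ of its maximum on $B_s$. Since $z\ge H(x)$ on $V_s$,
$$\max_{D_s}w_j\le e^{2\delta/T}\sum_{(x,z)\in V_s}w_j(x).$$
Summing over $j$ gives at most $e^{2d}|V_s|\le C^d\delta^{-d/2}$. Summing over $s$ completes the proof. ∎

***Proof of Proposition 6:*** Choose finitely many linear functions with slopes in $K^\circ$ whose maximum $F$ is within $t/3$ of $\|\cdot\|_K$ on $2K$. Set $T=ct/(q\sqrt d)$ and take $H=H_{T,\beta}$ from Lemma 7. By Markov's inequality for the $q$-th moment, $|H-F|\le t/3$ outside a set of mass $e^{-q}=\epsilon$.

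We sample pieces by the Gumbel-max method, in the manner of the Poisson functional representation [LE18]. Let $u_j=\max_{2K}w_j$, and let $\xi_j$ be independent standard exponential variables. Keep $j$ if $\xi_j\le qu_j$, and put
$$G=\max_{j\text{ kept}}\,(\ell_j+\beta_j-T\ln\xi_j).$$
The expected number of kept pieces is at most $q\sum_ju_j$.

Fix $x\in2K$. The variable $Y=\min_j\xi_j/w_j(x)$ is standard exponential, so it lies in $[\epsilon,q]$ with probability at least $1-2\epsilon$. In that event the minimizing index is kept, and $|G(x)-H(x)|=T|\ln Y|\le Tq\le t/3$.

By Markov's inequality, some choice of the $\xi_j$ keeps at most $3q\sum_ju_j$ pieces and has $|G-H|\le t/3$ on $2K$ outside a set of mass $6\epsilon$. Then $|G(x)-\|x\|_K|\le t$ on $2K$ outside a set of mass $7\epsilon$. The set $P=Q\cap\{G\le1\}$ has the required error, and Lemma 8 bounds its number of halfspaces. ∎

### 3.2 Lower Bounds

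The lower bounds also follow from one statement.

**Proposition 9.** *Let $n\ge1$ and $\sigma>0$, and suppose $\kappa=\sqrt n/\sigma$ exceeds a sufficiently large universal constant. There is a regular $F:\mathbb R^n\to\mathbb R$ such that the following holds for $\rho=\gamma$, and also for $\rho=\rho_F$ if $\sigma\le1$. If $G$ is a maximum of $N$ affine functions and $\rho(|G-F|\le\sigma)\ge1/2$, then $N\ge\kappa^{n/120}$.*

Adding a constant to $F$, we always assume $\mathbb E_\rho F=0$.

To deduce the lower bounds, let $P\subseteq\mathbb R^n\times\mathbb R$ be an intersection of $N$ halfspaces. Let $G_P$ be the maximum of the affine functions $\ell$ for which $z\ge\ell(x)$ is one of them. The fiber of $P$ over $x$ is either empty or an interval with lower endpoint $G_P(x)$. This gives:

(∗) If that fiber and $[z_0,\infty)$ differ within $[z_0-1,z_0+1]$ by length at most $s<1$, then $|G_P(x)-z_0|\le s$.

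The constants in the next two arguments do not depend on $F$, so $\sigma$ can be fixed before $F$ is chosen.

*Gaussian case.* Let $n=d-1$ and $K=\{(x,z):z\ge F(x)/\sqrt n\}$. Suppose $\gamma(K\triangle P)\le\epsilon$. By (4), $|F|\le10\sqrt n$ with probability at least $0.9$. The density of $z$ is bounded below on $[-11,11]$. Markov's inequality and (∗) now give $|\sqrt n\,G_P-F|\le C\epsilon\sqrt n$ with probability at least $1/2$. Proposition 9 with $\sigma=C\epsilon\sqrt n$ yields $N\ge(1/\epsilon)^{cd}$.

*Log-concave and volume cases.* Let $n=\lfloor d/2\rfloor$, $m=d-n-1$, $D=m+103$, and $\rho=\rho_F$. Then $D\ge\max(n,20\sqrt n+2)$. Define the convex body
$$K=\{(x,z,y):F(x)\le z\le D,\ y\in[0,1-z/D]^m\}.$$
Define $K^+\supseteq K$ in the same way with $F-1$ in place of $F$, and let $\mu$ be uniform on $K^+$. Suppose $\mu(K\triangle P)\le\epsilon$. This holds in particular if $\mathrm{vol}(K\triangle P)\le\epsilon\,\mathrm{vol}(K)$.

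Substitute $y=(1-z/D)u$ with $u\in[0,1]^m$. The Jacobian $(1-z/D)^m$ is at most $Ce^{-z}$ for $z\le D$, and at least $ce^{-z}$ for $|z|\le10\sqrt n+1$. In particular, $\mathrm{vol}(K^+)\le C\int e^{-F}$. For each $u$, the set
$$P_u=\{(x,z):(x,z,(1-z/D)u)\in P\}$$
is cut out by $N$ affine inequalities. Let $s_u(x)$ be the length of the discrepancy in (∗) for $P_u$ and $z_0=F(x)$. By averaging, some $u$ satisfies
$$\mathbb E_\rho\big[s_u(x)\mathbf 1\{|F(x)|\le10\sqrt n\}\big]\le C\epsilon.$$
Hence $|G_{P_u}-F|\le C\epsilon$ with $\rho$-probability at least $1/2$. Proposition 9 with $\sigma=C\epsilon$ yields $N\ge(d/\epsilon)^{cd}$.

***Proof Overview:*** It remains to prove Proposition 9. We begin with an identity that compares the curvatures of $G$ and $F$. Lemma 10 uses it to discard the steep pieces of $G$. Lemma 11 supplies the directions of the ridges. Claims 12 and 13 then estimate the two sides of the identity.

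Let $\rho=\rho_U$ with $U$ regular. Expectations are under $\rho$ unless stated otherwise. A *wall* of $G$ is an $(n-1)$-dimensional intersection of the regions where two distinct pieces are maximal. There are at most $N^2$ walls, and each is convex. For a wall $W$, let $\nu_W$ be its unit normal and $\lambda_W$ the distance between the two slopes. The distributional Hessian of $G$ is the sum over walls of $\lambda_W\nu_W\nu_W^\top$ times surface measure on $W$.

Let $h=G-F$, where $F$ is regular or zero. Let $\Phi$ be a $C^2$ function with compactly supported derivative. Let $B$ be a smooth field of symmetric matrices whose derivatives have polynomial growth, and put $B^*=\rho^{-1}\sum_{a,b}\partial_a\partial_b(\rho B_{ab})$. Integrating by parts twice gives
$$\mathbb E[\Phi(h)B^*]=\mathbb E[\Phi''(h)\nabla h^\top B\nabla h]-\mathbb E[\Phi'(h)\langle B,\nabla^2F\rangle]+\sum_W\lambda_W\int_W\Phi'(h)\,\nu_W^\top B\nu_W\,\rho.\tag{5}$$
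With $X=\operatorname{div}B-B\nabla U$, we have $B^*=\operatorname{div}X-\langle X,\nabla U\rangle$. The standard $L^2$ identity for this divergence operator gives
$$\mathbb E(B^*)^2=\mathbb E\langle\nabla^2U\,X,X\rangle+\mathbb E\operatorname{tr}\big((\nabla X)^2\big)\le\tfrac32\mathbb E|X|^2+\mathbb E\|\nabla X\|_F^2.\tag{6}$$
In particular, $\mathbb E|I^*|\le C\sqrt n$.

**Lemma 10.** *Let $F$ be regular, let $0<\sigma\le\sqrt n$, and suppose $\rho(|h|\le\sigma)\ge1/2$.*

*(a) If $\rho=\gamma$, we can delete pieces of $G$ so that $\rho(|h|\le\sigma)\ge0.48$ and $\mathbb E[|\nabla h|^2\mathbf 1\{|h|\le\sigma\}]\le C\sigma n$.*

*(b) If $\rho=\gamma$ and $\sigma\ge1$, or if $\sigma=1$, we can delete pieces so that $\rho(|h|\le\sigma)\ge0.4$ and all slopes have norm at most $C\sqrt{\sigma n}$.*

*Proof.* Deleting pieces does not change $G$ at a point whose maximal piece survives.

Let $\Gamma$ bound $\int_{\partial S}\rho$ over convex sets $S$. For $\gamma$ we may take $\Gamma=4n^{1/4}$. In general we may take $\Gamma=2n$. Indeed, almost every axis-parallel line meets $\partial S$ at most twice, and $\rho$ is unimodal on it. Writing $\nu$ for the unit normal, (3) then gives $\int_{\partial S}|\nu_a|\rho\le\int|\partial_a\rho|\le2$ for each coordinate $a$.

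By (4), with probability at least $0.49$ we have both $|h|\le\sigma$ and $|G|\le31\sqrt n$. By the coarea formula,
$$\mathbb E\big[|\nabla G|\mathbf 1\{|G|\le31\sqrt n\}\big]\le62\sqrt n\,\Gamma.$$
So we may delete all slopes of norm above $C\sqrt n\,\Gamma$ and retain $\rho(|h|\le\sigma)\ge0.48$.

Now suppose all slopes have norm at most $R$. Choose $\Phi'$ to rise from $0$ to $1$ on $[-2\sigma,2\sigma]$ and return to $0$ over the next interval of length $2\sqrt n$. We can arrange that $\Phi''\ge1/(4\sigma)$ on $[-\sigma,\sigma]$, that $\Phi''\ge-1/\sqrt n$ everywhere, and that $|\Phi|\le6\sqrt n$. For $B=I$ the wall term in (5) is nonnegative, so $\mathbb E[\Phi''(h)|\nabla h|^2]\le Cn$. Since $\mathbb E|\nabla h|^2\le2R^2+9n$, we obtain
$$\mathbb E\big[|\nabla h|^2\mathbf 1\{|h|\le\sigma\}\big]\le C\sigma(n+R^2/\sqrt n).\tag{7}$$
For $\gamma$ we have $R^2=Cn^{3/2}$, which proves (a).

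If $\sigma\ge1$, then by (4) the bound (7) also holds with $\nabla G$ in place of $\nabla h$. At the cost of probability $0.01$, we may therefore delete further pieces and replace $R^2$ by $C\sigma(n+R^2/\sqrt n)$. One such round proves (b) for $\gamma$. When $\sigma=1$, four rounds take $R^2$ from $Cn^3$ to $Cn$. ∎

We now treat the main case $\sigma\ge1$. Set
$$k=\kappa^{1/3},\qquad L=\lfloor k^{1/4}\rfloor,\qquad M=Ln.$$
Thus $k$ is large and $n\ge k^6$. Given unit vectors $\theta_1,\dots,\theta_M$ and signs $s_1,\dots,s_M$, write
$$y_i(x)=s_i\cos(k\langle\theta_i,x\rangle),\qquad A(x)=\sum_iy_i(x)\,\theta_i\theta_i^\top.$$
Let $\Pi_E$ denote orthogonal projection onto a subspace $E$.

**Lemma 11.** *For a universal constant $C_1$, the vectors and signs can be chosen so that:*

1. *$|\theta_i\pm\theta_j|\ge1$ for $i\ne j$, and $\|\sum_i\theta_i\theta_i^\top\|\le CL$.*
2. *For every subspace $E$ of dimension at least $n/2$, there is a set $J_E$ of at most $C_1n$ indices such that $|\Pi_E(\theta_i\pm\theta_j)|\ge1/4$ for all distinct $i,j\notin J_E$.*
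3. *$\|\sum_{i\in J}\theta_i\theta_i^\top\|\le C\ln k$ whenever $|J|\le(C_1+1)n$.*
4. *$\|A(x)\|\le C\sqrt L\ln k$ whenever $|x|\le3\sqrt n$.*

*Proof.* Choose the $\theta_i$ independently and uniformly from the sphere. A matrix with $r$ such rows has norm at most $C(1+\sqrt{r/n}+u)$, except with probability $2e^{-nu^2}$ [Ver18, Theorem 4.6.1]. Together with spherical concentration, this gives item 1 with high probability. For any fixed $C_1$, it gives item 3 by a union bound over $e^{O(n\ln k)}$ sets.

For item 2, take a $1/8$-net of the relevant projections in operator norm, of size at most $17^{n^2}$. For a fixed projection and a fixed signed pair, $|\Pi_E(\theta_i\pm\theta_j)|<1/2$ has probability at most $e^{-cn}$. The probability that this happens for some projection in the net and $r$ disjoint pairs is at most $17^{n^2}(2M^2e^{-cn})^r$. This is negligible for $r=C_1n/2$ with $C_1$ a large even integer. Hence, for every $E$, a maximal family of disjoint pairs violating item 2 has fewer than $r$ members. Let $J_E$ be their union.

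Fix vectors satisfying items 1–3. For a unit vector $v$, let $J_v$ index the $n$ largest values of $\langle\theta_i,v\rangle^2$. Items 1 and 3 give
$$\max_{i\notin J_v}\langle\theta_i,v\rangle^2\le\frac{C\ln k}n,\qquad\sum_{i\notin J_v}\langle\theta_i,v\rangle^4\le\frac{CL\ln k}n,\qquad\sum_i|\langle\theta_i,v\rangle|\le CL\sqrt n.\tag{8}$$
Choose the signs at random. The indices in $J_v$ contribute at most $C\ln k$ to $|v^\top A(x)v|$. Apply Hoeffding's inequality to the others. Take a union bound over a $1/4$-net of vectors $v$ and a $\sqrt n/(kL)$-net of the ball $|x|\le3\sqrt n$. There are $e^{O(n\ln k)}$ pairs, so some choice of signs satisfies item 4 on the net. Finally, (8) and item 3 give
$$\|A(x)-A(x')\|\le C\ln k\,\big(1+kL|x-x'|/\sqrt n\big),$$
which extends the bound to the ball. ∎

Item 1 also gives $\|A(x)\|\le CL$ for all $x$. Fix a smooth $\zeta:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. For a sufficiently small constant $c_1$, define, up to an additive constant,
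$$F(x)=\frac{|x|^2}2-\frac b{k^2}\,\zeta\Big(\frac{|x|^2}{4n}\Big)\sum_iy_i(x),\qquad b=\frac{c_1}{\sqrt L\ln k}.$$
We have $|\sum_iy_i|\le Ln$ and, by (8), $|\nabla\sum_iy_i|\le CkL\sqrt n$. So $\nabla^2F$ differs from $I+b\,\zeta(|x|^2/4n)A$ by at most $CbL/k$ in norm. By item 4, $F$ is regular. Moreover, $\nabla^2F=I+bA$ when $|x|\le2\sqrt n$.

The curvature of $F$ correlates with $A$ on every set of substantial mass:

**Claim 12.** *If $0\le\omega\le1$ and $\mathbb E\omega\ge1/3$, then $\mathbb E[\omega\langle A,\nabla^2F\rangle]\ge cn\sqrt L/\ln k-Cn$.*

*Proof.* Let $Z=\operatorname{tr}A+b\|A\|_F^2$. By (3) and item 1, we have $|\mathbb Ey_i|\le2/k$, $\mathbb Ey_i^2\ge1/2-1/k$, and $|\mathbb Ey_iy_j|\le2/k$ for $i\ne j$. Therefore
$$\mathbb E\|A\|_F^2=\sum_{i,j}\langle\theta_i,\theta_j\rangle^2\,\mathbb Ey_iy_j\ge M(1/2-CL/k)\ge M/3,$$
and $\mathbb EZ\ge bM/3-n$. For a unit vector $v$,
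$$|\partial_vZ|=|\langle I+2bA,\partial_vA\rangle|\le CLk\sum_i|\langle\theta_i,v\rangle|\le CkL^2\sqrt n\le Cn.$$
So (2) gives $\mathbb E|Z-\mathbb EZ|\le Cn$. Finally, $Z=\langle A,\nabla^2F\rangle$ unless $|x|>2\sqrt n$. That event has probability at most $C/n$ by (2) and (3), and both quantities are bounded by $CL^2n$. Replacing one by the other thus costs at most $CL^2\le Cn$. ∎

In contrast, no large flat convex set correlates well with $A$:

**Claim 13.** *Let $W'$ be a convex subset of a hyperplane, and let $v$ be a unit vector. Then*
$$\int_{W'}|v^\top Av|\,\rho\le C\ln k\int_{W'}\rho+CLk^{-n/5}.$$

*Proof.* Let $\alpha=\int_{W'}\rho$. If $\alpha\le k^{-n/5}$, the claim follows from $\|A\|\le CL$. Otherwise, consider the log-concave density $\rho/\alpha$ on $W'$, and let $\Sigma$ be its covariance within the hyperplane. This density is at most $1/\alpha$, so its entropy is at least $\ln\alpha$. Gaussians maximize entropy for a given covariance, so $\alpha\le\det(2\pi e\Sigma)^{1/2}$. Also $\Sigma\preceq2I$ by (2).

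If fewer than $n/2$ eigenvalues of $\Sigma$ were at least $1/k$, we would get $\alpha\le C^nk^{-(n-2)/4}\le k^{-n/5}$. So the eigenvectors with eigenvalue at least $1/k$ span a subspace $E$ of dimension at least $n/2$.

Let $J=J_E\cup J_v$. For distinct $i,j\notin J$, item 2 shows that $\langle\theta_i\pm\theta_j,x\rangle$ has standard deviation at least $1/(4\sqrt k)$ on $W'$. By (1), $|\mathbb E_{W'}y_iy_j|\le8/\sqrt k$. Together with (8) and item 1, this gives
$$\mathbb E_{W'}\Big(\sum_{i\notin J}y_i\langle\theta_i,v\rangle^2\Big)^2\le\frac{CL\ln k}n+\frac{CL^2}{\sqrt k}\le C.$$
The indices in $J$ contribute at most $C\ln k$ by item 3. ∎

***Proof of Proposition 9:*** First let $\sigma\ge1$, and take $F$ as above. Suppose for a contradiction that $N\le k^{n/20}$. By Lemma 10(b), we may assume that $\rho(|h|\le\sigma)\ge0.4$ and that all slopes have norm at most $C\sqrt{\sigma n}$. In particular, $\mathbb E|\nabla h|^2\le C\sigma n$ and $\lambda_W\le Cn$.

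For each wall, let $W'=W\cap\{|G|\le62\sqrt n\}$. This set is convex, because $G$ is affine on $W$. Apply (5) with $B=I$, with $0$ in place of $F$, and with $\Phi'(z)=\zeta(z/(62\sqrt n))$ and $\Phi(0)=0$. This gives
$$\sum_W\lambda_W\int_{W'}\rho\le Cn+C\sigma n/\sqrt n\le Cn.\tag{9}$$

Next apply (5) to $h=G-F$ with
$$\Phi'(z)=\zeta\Big(\frac z{L\sigma}\Big),\qquad\Phi(0)=0,\qquad B=\chi A,\qquad\chi=\zeta\Big(\frac F{30\sqrt n}\Big).$$
We estimate its four terms in order.

*The left side.* Write $y_i'=-s_ik\sin(k\langle\theta_i,x\rangle)$. The vector field in (6) associated with $A$ is $X=\sum_iy_i'\theta_i-A\nabla U$, and
$$\nabla X=-k^2A-A\nabla^2U-\sum_iy_i'\langle\theta_i,\nabla U\rangle\,\theta_i\theta_i^\top.$$
For every $a\in\mathbb R^M$, item 1 gives $|\sum_ia_i\theta_i|^2\le CL|a|^2$ and $\|\sum_ia_i\theta_i\theta_i^\top\|_F^2\le CL|a|^2$. Since $\mathbb E|\nabla U|^2\le Cn$, both $\mathbb E|X|^2$ and $\mathbb E\|\nabla X\|_F^2$ are at most $Ck^4L^2n$. By (6), so is $\mathbb E(A^*)^2$. Now
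$$B^*=\chi A^*+2\langle\nabla\chi,X\rangle+\langle A,\nabla^2\chi\rangle,$$
where $|\nabla\chi|\le C|x|/\sqrt n$ and $|\langle A,\nabla^2\chi\rangle|\le CL(|x|^2/n+\sqrt n)$. Hence $\mathbb E|B^*|\le Ck^2L\sqrt n$. As $|\Phi|\le2L\sigma$ and $\sigma=\sqrt n/k^3$, the left side of (5) has absolute value at most $CL^2n/k\le Cn$.

*The gradient term.* Its absolute value is at most $\frac C{L\sigma}\cdot CL\cdot C\sigma n\le Cn$.

*The curvature of $F$.* By (4), the weight $\omega=\Phi'(h)\chi$ equals $1$ with probability at least $0.39$. So Claim 12 applies to it.

*The wall term.* Where $\omega\ne0$, we have $|G|\le60\sqrt n+2L\sigma\le62\sqrt n$. By Claim 13 and (9), the wall term is at most
$$Cn\ln k+CN^2nLk^{-n/5}\le Cn\ln k.$$

Combining the four estimates gives $cn\sqrt L/\ln k\le Cn\ln k$. This is false for large $k$, since $L=\lfloor k^{1/4}\rfloor$. Hence $N>k^{n/20}=\kappa^{n/60}$.

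If $n^{-1/2}<\sigma<1$, then $\sqrt n\ge\sqrt\kappa$. The function constructed for $\sigma=1$ gives $N\ge(\sqrt n)^{n/60}\ge\kappa^{n/120}$.

If $\sigma\le n^{-1/2}$, then $1/\sigma\ge\sqrt\kappa$. Take $F=(|x|^2-n)/2$, so that $\rho_F=\gamma$ and $\nabla h=\nabla G-x$. By Lemma 10(a) and Markov's inequality, with probability at least $0.4$ the point $x$ lies within $C\sqrt{\sigma n}$ of one of the $N$ slopes. A ball of that radius has Gaussian mass at most $(C\sigma)^{n/2}$. Thus $N\ge0.4\,(C\sigma)^{-n/2}\ge\kappa^{n/120}$. ∎

This completes the proof of Theorem 2.

## 4 Conclusions

In the worst case, approximating a convex set takes $(1/\epsilon)^{\Theta(d)}$ halfspaces under the Gaussian and $(d/\epsilon)^{\Theta(d)}$ under log-concave distributions. At constant accuracy, the Euclidean ball is far from the hardest example in either setting. Two questions remain.

- What is the constant in the exponent? We have not optimized the lower bounds. We conjecture that $N_{\rm LC}(d,\epsilon)=d^{(1/4+o(1))d}$ for small fixed $\epsilon$, matching our upper bound.
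- Does the worst-case number of vertices in volume approximation also grow as $d^{\Theta(d)}$? Our argument relies on the fact that $N$ facets produce at most $N^2$ walls, and a polytope with $N$ vertices can have many more.
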